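# Resonant folding lengths for the largest eigenvalue of the Wishart matrix of a correlated Gaussian time series

Claude

*Autonomous unpublished manuscript*

## Abstract

We fold one stationary Gaussian time series into columns of length $L$, with the number of columns proportional to $L$, and form the Wishart matrix. The theory of the deformed Marchenko–Pastur distribution (MPD) treats these columns as independent. We determine how far this reduction extends to the largest eigenvalue when the correlations $d_t$ are square summable, that is, when the deformed MPD has a finite second moment.

Let $\rho(L)$ be the ratio of the mean largest eigenvalues of the folded and independent models. For every $\varepsilon>0$, we have $\rho(L)\le(\log L)^{\kappa+\varepsilon}$ outside a set of density zero, and the lengths $L\le X$ with $|\rho(L)-1|>\varepsilon$ have reciprocal sum $O((\log X)^\theta)$. Here $\kappa=0.2902\ldots$ and $\theta=0.9307\ldots$. We construct time series which show that neither exponent can be lowered. If square summability is weakened to $\sum|d_t|^r<\infty$ for all $r>2$, then $\rho$ can diverge on a set of positive upper logarithmic density.

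## I. Introduction

Random matrix theory provides the standard description of noise in the correlation matrices of finance and wireless communication. An eigenvalue above the predicted noise level is read as a signal, so the position of the largest noise eigenvalue matters as much as the shape of the distribution.

This article concerns the model of Hisakado and Kaneko [1], who cut the time series of a single financial product into $N$ consecutive columns of length $L$. They neglect the correlations at lags $L$ and beyond, and treat the columns as independent. This gives a deformation of the Marchenko–Pastur distribution (MPD) [2] whose second moment is finite exactly when $\sum d_t^2<\infty$. They list the largest eigenvalue among the remaining problems.

For the limiting distribution, the reduction to independent columns was justified by Pfaffel and Schlemm [3] for a class of linear processes with summable coefficients. The independent model itself is well understood, both in the bulk [4] and at the largest eigenvalue [5, 6]. A recent Wigner analogue of [1] also has independent rows [7].

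Edge results for dependent entries typically assume pointwise decay [8] or uniform smallness [9] of the correlations, and square summability gives neither. The inequalities of [10, 11] compare the norm of any Gaussian matrix with a deterministic variational problem. They do not tell us how its solution depends on $L$.

We show that this dependence is arithmetic. The correlations at the lags $L,2L,3L,\ldots$ can add up and raise the largest eigenvalue while leaving the limiting distribution unchanged. We call this *resonance*. One lag is a multiple of many lengths, so one time series can resonate with many lengths at once. Table I shows the extent of the effect.

**Table I.** The ratio $\rho(L)$ for Gaussian series with $\sum d_t^2<\infty$.

| Lengths | Bound for every series | Reached by some series |
|---|---|---|
| all $L$ | $\rho=o(\sqrt L)$ | any given $o(\sqrt L)$, infinitely often |
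| almost all $L$ | $\rho\le(\log L)^{\kappa+\varepsilon}$ | $(\log L)^{\kappa-\varepsilon}$, on a set of upper density 1 |
| $L\le X$ with $\lvert\rho-1\rvert>\varepsilon$ | $\sum1/L=O((\log X)^\theta)$ | $(\log X)^{\theta-o(1)}$, along a sequence of $X$ |

The closest arithmetic work is that of de la Bretèche, Munsch and Tenenbaum [12], who minimize weighted sums of greatest common divisors. Our divisor weights are a variant of those in their Section 2.2. The function $2u\log(1+s)-s^2$, $u=s(1+s)$, which determines our exponents, also appears there. Similar sums control overlaps in metric Diophantine approximation [13]. Here we need a weighted bound over all scales at once, and the examples must be nonnegative spectral densities whose resonance cannot be seen within one column.

Section II defines the model and states the results. Section III treats lengths without resonance, and Section IV counts the resonant lengths. Section V constructs the examples, and Section VI concludes. The appendices contain the norm bounds that we use.

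## II. Folded time series and the Wishart matrix

Let $\{A_t\}_{t\in\mathbb Z}$ be a real stationary Gaussian series with mean 0, variance 1 and spectral density $f$:
$$
d_t=\operatorname{Cov}(A_s,A_{s+t})=\int_0^1f(\xi)e(t\xi)\,d\xi,\qquad e(\xi)=e^{2\pi i\xi}.
$$
The condition $\sum d_t^2<\infty$ means that $f\in L^2$. For an even integrable $g\ge0$ on $\mathbb R/\mathbb Z$, let $D_n(g)$ be the $n\times n$ symmetric Toeplitz matrix with
$$
v^TD_n(g)v=\int_0^1g(\xi)\Big|\sum_{k=1}^nv_ke(k\xi)\Big|^2d\xi .
$$
Its operator norm increases with $n$ to $\|g\|_\infty$. We write $D_n=D_n(f)=(d_{k-k'})$.

Fix $Q>0$ and put $N=\lceil L/Q\rceil$. The folded and independent $L\times N$ matrices are
$$
A=(A_{(j-1)L+k})_{k\le L,\;j\le N},\qquad \tilde A=D_L^{1/2}A^{0},
$$
where $A^0$ has independent standard normal entries. Let $x_1$ and $\tilde x_1$ be the largest eigenvalues of $C=A^TA/L$ and $\tilde C=\tilde A^T\tilde A/L$. We study
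$$
\rho(L)=\frac{\mathrm Ex_1}{\mathrm E\tilde x_1}.
$$
This ratio is unchanged when $f$ is multiplied by a constant, so we do not normalize the examples.

The first exponent is
$$
\kappa=\log\frac{1+\sqrt5}2-\frac{3-\sqrt5}4=0.2902\ldots
$$
For the second, let $s_*=0.7824\ldots$ be the unique positive root of
$$
2s(1+s)\log(1+s)=1+s^2, \tag{1}
$$
and put
$$
\beta=s_*(1+s_*)=1.394\ldots,\qquad \theta=\beta-\beta\log\beta=0.9307\ldots
$$

**Theorem 1.** *Suppose that $\sum d_t^2<\infty$. As $L\to\infty$, both $x_1/\mathrm Ex_1$ and $\tilde x_1/\mathrm E\tilde x_1$ tend to 1 in probability, and $\liminf\rho(L)\ge1$. Moreover, the following hold for every $\varepsilon>0$.*

*(a) $\rho(L)=o(\sqrt L)$.*

*(b) The set $\{L:\rho(L)>(\log L)^{\kappa+\varepsilon}\}$ has natural density zero.*

*(c) $\displaystyle\sum_{L\le X,\ |\rho(L)-1|>\varepsilon}\frac1L=O\big((\log X)^\theta\big)$.*

*(d) If also $d_t=o(t^{-1/2})$, then $\rho(L)\to1$.*

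**Theorem 2.** *For each of (a)–(d) there is a stationary Gaussian series with $\sum d_t^2<\infty$ and the stated property.*

*(a) For a prescribed positive sequence $\varepsilon_L\to0$, we have $\rho(L)\ge\varepsilon_L\sqrt L$ infinitely often.*

*(b) For every $\varepsilon>0$, the set $\{L:\rho(L)>(\log L)^{\kappa-\varepsilon}\}$ has upper density one.*

*(c) $\rho(L)\to\infty$ along a set $\mathcal B$ such that $\sum_{L\in\mathcal B,\,L\le X}1/L\ge(\log X)^{\theta-o(1)}$ along a sequence $X\to\infty$.*

*(d) Provided $Q>1$: $f$ is bounded, $d_t=O(t^{-1/2})$, and $\limsup\rho(L)>1$.*

**Theorem 3.** *There is a stationary Gaussian series with $\sum|d_t|^r<\infty$ for every $r>2$ for which $\rho(L)\to\infty$ along a set $\mathcal B$ with*
$$
\limsup_{X\to\infty}\frac1{\log X}\sum_{L\in\mathcal B,\,L\le X}\frac1L>0 .
$$

Below, $a\ll b$ means $a=O(b)$. The constants may depend on $Q$ and on fixed parameters. In Sections III and IV they may also depend on the series.

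## III. Convergence of the largest eigenvalue without resonance

In this section we show that the two models agree unless one of the sums
$$
S_h(L)=\sum_{m=1}^{N-1}|d_{mL+h}|,\qquad h\in\mathbb Z,
$$
stays away from zero.

**Proposition 4.** *Suppose that $\sum d_t^2<\infty$. Then $\rho(L)\ll1+S_0(L)$ and $\liminf\rho(L)\ge1$. Also, $\rho(L)\to1$ along any sequence $L\to\infty$ on which $S_h(L)\to0$ for every fixed $h$.*

We begin with estimates common to the two cases of the proof. We have
$$
\mathrm EAA^T=\mathrm E\tilde A\tilde A^T=ND_L,\qquad \mathrm EC=(d_{(j-j')L}),\qquad \mathrm E\tilde C=I.
$$
In particular $1\le\|\mathrm EC\|\le1+2S_0(L)$. Jensen's inequality gives
$$
\mathrm Ex_1\ge\max\Big(\frac NL\|D_L\|,\|\mathrm EC\|\Big),\qquad
\mathrm E\tilde x_1\ge\max\Big(\frac NL\|D_L\|,1\Big). \tag{2}
$$

The covariance matrix of the entries is $D_{NL}$ for $A$, and a direct sum of $N$ copies of $D_L$ for $\tilde A$. In both cases
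$$
\|\operatorname{Cov}\|\le\sum_{|t|<NL}|d_t|=o(L),\qquad
\|\operatorname{Cov}\|_{\rm HS}^2\le NL\sum_{t\in\mathbb Z}d_t^2\ll L^2, \tag{3}
$$
where HS denotes the Hilbert–Schmidt norm. The Gaussian Poincaré inequality gives $\operatorname{Var}\|A\|\le\|\operatorname{Cov}\|$, and likewise for $\tilde A$. Hence $\sqrt{x_1}$ and $\sqrt{\tilde x_1}$ have variance $o(1)$. With (2), this proves the two statements on convergence in probability in Theorem 1.

By (3), inequality (A2) and Lemma 8 of the appendices,
$$
\begin{aligned}
\sqrt{\mathrm Ex_1}&\le\sqrt{N\|D_L\|/L}+\sqrt{1+2S_0(L)}+O(1),\\
\sqrt{\mathrm E\tilde x_1}&\le\sqrt{N\|D_L\|/L}+O(1).
\end{aligned}\tag{4}
$$
Together with (2), this gives $\rho(L)\ll1+S_0(L)$.

### A. Unbounded spectral density case

Here $\|D_L\|\to\infty$. By (2) and (4), $\mathrm E\tilde x_1\sim\|D_L\|/Q$ and $\liminf\rho\ge1$. The same inequalities give $\rho\to1$ whenever $S_0(L)$ stays bounded. This proves Proposition 4 in this case.

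This case includes the power decay $d_t=(1+|t|)^{-\gamma}$ with $1/2<\gamma\le1$, as one sees by testing $D_L$ on a constant vector. There the second moment is finite but $x_1\to\infty$, contrary to the equivalence stated in [1]. For independent columns and $\gamma<1$, the divergence was proved in [6].

### B. Bounded spectral density case

Put $M=\|f\|_\infty$. By Szegő's theorem and [2], the eigenvalue distribution of $\tilde C$ converges in probability to the deformed MPD $\mu$. Let $\lambda_+$ be the right end of its support.

#### i. Lower bound

Write $A_t=\sum_uc_u\epsilon_{t-u}$, where the $c_u$ are the Fourier coefficients of $\sqrt f$ and the $\epsilon_u$ are independent standard normal variables. In column $j$, replace each $\epsilon_u$ with $u\notin((j-1)L,jL]$ by an independent copy, using new copies for each column. The resulting matrix has the law of $\tilde A$, and
$$
\mathrm E\|A-\tilde A\|_{\rm HS}^2=2N\sum_u\min(|u|,L)\,c_u^2=o(NL).
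$$
By the Hoffman–Wielandt inequality for singular values, the eigenvalue distribution of $C$ also converges to $\mu$. Therefore
$$
\liminf\mathrm Ex_1\ge\lambda_+,\qquad\liminf\mathrm E\tilde x_1\ge\lambda_+ . \tag{5}
$$

#### ii. Upper bound

For $0<w<1/M$, put
$$
\Lambda(w)=\frac1{Qw}+\int_0^1\frac{f}{1-wf}\,d\xi,\qquad G=(I-wD_L)^{-1}.
$$
Given $y>\lambda_+$, let $w=Q^{-1}\int(y-u)^{-1}d\mu(u)$. By [14, Theorem 4.1], $1/w$ lies outside the essential range of $f$, and $y$ is given by the expression $\Lambda(w)$. As $w$ is continuous in $y$ and tends to 0 at infinity, we have $w<1/M$. Thus
$$
\inf_{0<w<1/M}\Lambda(w)\le\lambda_+ . \tag{6}
$$

Fix any $w\in(0,1/M)$. Apply Lehner's formula (A1) to $\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$ with
$$
Z=\operatorname{diag}\Big(\frac G\lambda,\ \frac{w\lambda}NI_N\Big),\qquad\lambda^2=\frac Nw+\|\mathrm EA^TGA\|.
$$
The matrix in (A1) is block diagonal, with blocks $\lambda I$ and $\lambda^{-1}(Nw^{-1}I+\mathrm EA^TGA)$. Hence $\|A_{\rm free}\|\le\lambda$.

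Since $\|\operatorname{Cov}A\|\le M$, the error term in (A3) is $O(L^{1/4}\log^{3/4}L)$. It follows that
$$
\mathrm Ex_1\le\frac1{Qw}+\frac1L\|\mathrm EA^TGA\|+o(1), \tag{7}
$$
and the same holds for $\tilde x_1$ and $\tilde A$. Now $\mathrm E\tilde A^TG\tilde A=\operatorname{Tr}(GD_L)I$, so Szegő's theorem gives
$$
\limsup\mathrm E\tilde x_1\le\Lambda(w). \tag{8}
$$
By (5), (6) and (8), $\mathrm E\tilde x_1\to\lambda_+$ and $\liminf\rho\ge1$.

For the folded matrix and a symmetric $L\times L$ matrix $B$, define
$$
\Phi(B)=\mathrm EA^TBA-\operatorname{Tr}(BD_L)I .
$$
For a unit vector $v$ we have $v^T(\mathrm EA^TBA)v=\operatorname{Tr}(B\operatorname{Cov}(Av))$ and $\|\operatorname{Cov}(Av)\|\le M$. Thus
$$
\|\Phi(B)\|\le2M\sqrt L\,\|B\|_{\rm HS}. \tag{9}
$$
The diagonal of $\Phi(B)$ vanishes, and its other entries are $\sum_{k,k'}B_{kk'}d_{(j-j')L+k-k'}$. If $B_{kk'}=0$ for $|k-k'|>K$, bounding the row sums gives
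$$
\|\Phi(B)\|\le2L\|B\|\sum_{|h|\le K}S_h(L). \tag{10}
$$

It remains to approximate $G$ by such a band matrix. Let $g$ be a Fejér mean of $f$. Then $0\le g\le M$ and $\|D_L-D_L(g)\|_{\rm HS}\le\sqrt L\|f-g\|_2$. Put $B=\sum_{i=0}^p(wD_L(g))^i$. Its bandwidth and norm are bounded independently of $L$. By the resolvent identity,
$$
\frac{\|G-B\|_{\rm HS}}{\sqrt L}\le\frac{w\|f-g\|_2}{(1-wM)^2}+\frac{(wM)^{p+1}}{1-wM},
$$
which is arbitrarily small for suitable $g$ and $p$.

Apply (9) to $G-B$ and (10) to $B$. If every $S_h(L)$ tends to zero, we obtain $\|\Phi(G)\|=o(L)$. Then (7) gives $\limsup\mathrm Ex_1\le\Lambda(w)$, and (5) and (6) give $\mathrm Ex_1\to\lambda_+$. This completes the proof of Proposition 4. ∎

## IV. Number of resonant lengths

In this section we prove Theorem 1. Let $\Omega(n)$ count the prime factors of $n$ with multiplicity, let $\Omega(n,y)$ count those not exceeding $y$, and let $\omega(n)$ count the distinct prime factors. We use the standard estimate [15, Ch. III.3]: for fixed $0<z<2$,
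$$
\sum_{n\le X}z^{\Omega(n,y)}\ll X(\log y)^{z-1}\qquad(2\le y\le X). \tag{11}
$$
For $z\ge1$ it holds for $y>X$ as well.

### A. A weighted inequality

Fix $1/2<s<1$ and define
$$
W(L)=\sum_{u\mid L}s^{-\Omega(u)}(\log2u)^{s-1}.
$$

**Lemma 5.** *(i) For every square summable sequence $a_t\ge0$,*
$$
\sum_{L\ge1}\frac1{LW(L)}\Big(\sum_{1\le m\le L/Q}a_{mL}\Big)^2\ll\sum_{t\ge1}a_t^2 .
$$
*(ii) If $0<\nu\le1$ and $b=(1+1/s)^\nu<2$, then*
$$
\sum_{L\le X}W(L)^\nu\ll X(\log X)^{b-1-\nu(1-s)} .
$$

*Proof.* (i) Put $(Ta)_L=(LW(L))^{-1/2}\sum_{m\le L/Q}a_{mL}$. It suffices to bound $TT^*$. Write $L=gu$ and $L'=gv$ with $u,v$ coprime. The lags that occur in both rows $L$ and $L'$ of $T$ are the multiples of $guv$ up to $g^2\min(u,v)^2/Q$. Hence
$$
0\le(TT^*)_{LL'}\le\frac{k(u,v)}{Q\sqrt{W(L)W(L')}},\qquad
k(u,v)=\frac{\min(u,v)^{1/2}}{\max(u,v)^{3/2}} .
$$
By (11), for $V\ge1$,
$$
\sum_{V\le v<2V}k(u,v)s^{\Omega(v)}\ll\min\big\{(V/u)^{3/2},(u/V)^{1/2}\big\}(\log2V)^{s-1}.
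$$
Summing over $V=1,2,4,\ldots$ gives $\sum_vk(u,v)s^{\Omega(v)}\ll(\log2u)^{s-1}$. With $p_L=s^{\Omega(L)}\sqrt{W(L)}$, we obtain
$$
\sum_{L'}(TT^*)_{LL'}\frac{p_{L'}}{p_L}\le\frac1{QW(L)}\sum_{u\mid L}s^{-\Omega(u)}\sum_vk(u,v)s^{\Omega(v)}\ll1 .
$$
Schur's test proves (i).

(ii) Put $y_j=\exp(e^j)$. We have $\sum_{u\mid L,\,u\le y}s^{-\Omega(u)}\le(1+1/s)^{\Omega(L,y)}$. Group the divisors $u$ by the least $j\ge0$ with $u\le y_j$. Since $\nu\le1$, for $L\le X$ this gives
$$
W(L)^\nu\ll\sum_{0\le j\le1+\log\log X}e^{-j\nu(1-s)}\,b^{\Omega(L,y_j)} .
$$
By (11), the sum over $L$ is $\ll X\sum_je^{j(b-1-\nu(1-s))}$. The last term dominates, because $b-1\ge\log b\ge\nu\log2>\nu(1-s)$. ∎

Taking $a_t=|d_{t+h}|$ in (i), we find for each fixed $h$ that
$$
\sum_{L\ge1}\frac{S_h(L)^2}{LW(L)}<\infty . \tag{12}
$$

### B. Proof of Theorem 1

#### i. All lengths

By the Cauchy–Schwarz inequality, $S_0(L)^2\le N\sum_{t\ge L}d_t^2=o(L)$. If $d_t=o(t^{-1/2})$, then $S_h(L)=o\big(\sum_{m<N}(mL)^{-1/2}\big)=o(1)$. Parts (a) and (d) now follow from Proposition 4.

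#### ii. Almost all lengths

Take $s=(\sqrt5-1)/2$. Then $1+1/s=(1+s)^2$ and $1-s=s^2$, so
$$
\log(1+1/s)-(1-s)=2\log(1+s)-s^2=2\kappa .
$$
The exponent in Lemma 5(ii) is therefore $2\kappa\nu+O(\nu^2)$. Choosing $\nu$ small and using Markov's inequality, we get $W(L)\le(\log X)^{2\kappa+\varepsilon}$ for all but $o(X)$ lengths $L\le X$.

By (12), the sum of $S_0(L)^2$ over the lengths satisfying this bound is $\ll X(\log X)^{2\kappa+\varepsilon}$. Thus $S_0(L)\le(\log X)^{\kappa+3\varepsilon/4}$ for all but $o(X)$ lengths. We discard $L\le\sqrt X$ and use $\rho\ll1+S_0$. This proves (b).

#### iii. Reciprocal sum of the exceptional lengths

By Proposition 4, there is an integer $K$ such that every $L\ge K$ with $|\rho(L)-1|>\varepsilon$ has $S_h(L)>1/K$ for some $|h|\le K$. Indeed, one counterexample for each $K$ would form a sequence contradicting the proposition.

Take $s=s_*$, and choose $\nu\in(0,1)$ with $(1+1/s)^\nu=\beta$. From (1) and $\log(1+1/s)=2\log(1+s)-\log\beta$, we get
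$$
\theta=\beta\log(1+1/s)+s-1,\qquad\text{and hence}\qquad\beta-\nu(1-s)-\nu\theta=\theta .
$$
Put $V=(\log X)^\theta$. Lemma 5(ii) and partial summation give
$$
\sum_{L\le X,\ W(L)>V}\frac1L\le V^{-\nu}\sum_{L\le X}\frac{W(L)^\nu}L\ll V^{-\nu}(\log X)^{\beta-\nu(1-s)}=V .
$$
By (12), the exceptional lengths $L\ge K$ with $W(L)\le V$ have reciprocal sum at most
$$
K^2V\sum_{|h|\le K}\sum_L\frac{S_h(L)^2}{LW(L)}\ll V .
$$
This proves (c). ∎

## V. Construction of resonant time series

In this section we prove Theorems 2 and 3. Let $F_N(\xi)=N^{-1}|\sum_{j=1}^Ne(j\xi)|^2$ be the Fejér kernel. It has integral 1, is at most $N$, and is at least $N/3$ within distance $1/(2N)$ of an integer. Put
$$
J_L(g)=\int_0^1g(\xi)F_N(L\xi)\,d\xi .
$$
Testing $\mathrm EC$ on the constant unit vector gives $\mathrm Ex_1\ge J_L(f)$. On the other hand, $\mathrm E\tilde x_1\le\|D_L\|\,\mathrm E\|A^0\|^2/L\ll\|D_L\|$. Thus every spectral density satisfies
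$$
\rho(L)\gg J_L(f)/\|D_L(f)\| . \tag{13}
$$
The next lemma lets us work at one scale at a time.

**Lemma 6.** *For large integers $X$, let $g_X\ge0$ be even and bounded, with $\|D_X(g_X)\|\to0$ and $\|g_X\|_2\to0$. Let $\ell_X\to\infty$. Then there is a sequence $X_k\to\infty$ such that $f=1+\sum_kg_{X_k}$ belongs to $L^2$ and*
$$
\rho(L)\gg J_L(g_{X_k})/\ell_{X_k}\qquad(L\le X_k).
$$
*If instead $\|g_X\|_p\to0$ only for every $1\le p<2$, the same holds with $f\in L^p$ for every such $p$.*

*Proof.* Put $p_k=2$ in the first case and $p_k=2-1/k$ in the second. Choose increasing $X_k$ successively so that
$$
\|D_{X_k}(g_{X_k})\|\le2^{-k},\qquad\|g_{X_k}\|_{p_k}\le2^{-k},\qquad2+\sum_{i<k}\|g_{X_i}\|_\infty\le\ell_{X_k}.
$$
For $L\le X_k$ and $i\ge k$ we have $\|D_L(g_{X_i})\|\le2^{-i}$. Hence $\|D_L(f)\|\le\ell_{X_k}$, and (13) applies. ∎

### A. Resonance with single lengths

#### i. Proof of Theorem 2(a)

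Take $g_L(\xi)=\varepsilon_L^{1/3}\sqrt L\,F_N(L\xi)/N$. Then $\|g_L\|_2\ll\varepsilon_L^{1/3}$. Its Fourier coefficients are supported on the multiples of $L$, so $D_L(g_L)=\varepsilon_L^{1/3}\sqrt LN^{-1}I$, whose norm tends to zero. Also $J_L(g_L)\ge\varepsilon_L^{1/3}\sqrt L/9$. Lemma 6 with $\ell_L=\varepsilon_L^{-1/3}$ gives $\rho(L)\gg\varepsilon_L^{2/3}\sqrt L$ infinitely often. ∎

#### ii. Proof of Theorem 2(d)

Fix $\eta\in(0,1)$ with $(1-\eta)^2Q>1$, and a large constant $H$. For $k\ge1$ put
$$
L_k=2^kL_0,\qquad n_k=\big\lfloor\eta\lceil L_k/Q\rceil\big\rfloor,\qquad b_k(\xi)=F_{n_k}(L_k\xi)/n_k\in[0,1].
$$
Take the integer $L_0$ so large that $H\sum_k1/n_k\le1$. Define
$$
f=1+H\Big(1-\prod_k(1-b_k)\Big)=1+H\sum_kb_k\prod_{i<k}(1-b_i).
$$
Then $1+Hb_k\le f\le1+H$ and $\int f\le2$.

The $k$-th summand is a nonnegative trigonometric polynomial of degree $O(L_k^2)$ with integral at most $1/n_k\ll1/L_k$. It contributes to $d_t$ only if $L_k\gg\sqrt t$. Summing the geometric series gives $d_t=O(t^{-1/2})$.

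At $L=L_k$, Parseval's identity gives
$$
\mathrm Ex_1\ge HJ_L(b_k)=\frac H{n_k}\sum_{|m|<n_k}\Big(1-\frac{|m|}{n_k}\Big)\Big(1-\frac{|m|}N\Big)\ge(1-\eta)H .
$$
By (8) with $w=(1-\eta)/(1+H)$,
$$
\limsup\mathrm E\tilde x_1\le\frac{1+H}{Q(1-\eta)}+\frac2\eta .
$$
This is smaller than $(1-\eta)H$ when $H$ is large. ∎

### B. Resonance with many lengths

A spectral peak at the fraction $j/q$ resonates with every multiple of $q$. We use denominators far from both 1 and $X$. The peaks are then spread so evenly that a window of length $X$ does not detect them.

Let $X$ be a large integer, $\ell=\log\log X$ and $\log X\le Y\le X^{1/10}$. Fix $0<s\le1$. On $\mathbb R/\mathbb Z$ define
$$
\psi(\xi)=\min(X,|\xi|^{-1/2})\,\mathbf 1_{\{|\xi|\le(Y/X)^2\}},
$$
$$
U(\xi)=\sum_{Y^2\le q\le X/Y^2}\frac{s^{\omega(q)}}{\varphi(q)}\sum_{\substack{j\bmod q\\(j,q)=1}}\psi\Big(\xi-\frac jq\Big),
$$
where $\varphi$ is Euler's function. The function $U$ is even, bounded and nonnegative.

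**Lemma 7.** *(i) $\|U\|_2^2\ll(\log Y)(\log X)^{s^2}$.*

*(ii) $\|U\|_1\le\|D_X(U)\|\ll\ell/Y$.*

*(iii) If $X/Y<L\le X$ and $L$ has at least two distinct prime factors $\ge Y^2$, then $J_L(U)\gg(1+s)^{\omega(L)}$.*

*Proof.* (i) Distinct fractions in the sum are at least $Y^4/X^2$ apart, so the peaks have disjoint supports. We have $\int\psi^2=2+4\log Y$. By Mertens' theorem,
$$
\sum_{q\le X}\frac{s^{2\omega(q)}}{\varphi(q)}\le\prod_{p\le X}\Big(1+\frac{s^2p}{(p-1)^2}\Big)\ll(\log X)^{s^2}.
$$

(ii) The first inequality holds because $\|U\|_1$ is the diagonal entry of $D_X(U)$. For the second, divide the circle into $X$ arcs $I$ of length $1/X$. Reduced fractions with $V\le q<2V$ are at least $1/(4V^2)$ apart, so $O(V^2/X+1)$ of their peaks meet a given arc. We have $\int\psi\le4Y/X$ and $1/\varphi(q)\ll\ell/V$. Summing over $V=2^iY^2\le X/Y^2$ gives
$$
\int_IU\ll\frac{Y\ell}X\sum_V\Big(\frac VX+\frac1V\Big)\ll\frac\ell{XY}.
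$$

Let $P(\xi)=\sum_{k=1}^Xv_ke(k\xi)$ with $\|v\|=1$. As in Gallagher's proof of the large sieve [16],
$$
\sum_I\max_I|P|^2\le X\int_0^1|P|^2+2\int_0^1|PP'|\le(1+4\pi)X .
$$
Therefore $\int U|P|^2\ll\ell/Y$.

(iii) Let $q\mid L$ be one of the denominators, and let $|\xi-j/q|\le\min\{L^{-2},(2NL)^{-1}\}$. Then $\psi(\xi-j/q)\ge L$ and $F_N(L\xi)\ge N/3$. So $q$ contributes $\gg s^{\omega(q)}$ to $J_L(U)$.

Let $p\ne p'$ be prime factors of $L$, both at least $Y^2$. Every squarefree divisor $q$ of $L$ with $p\mid q$ and $p'\nmid q$ satisfies $Y^2\le q\le L/p'\le X/Y^2$. The sum of $s^{\omega(q)}$ over these divisors is $s(1+s)^{\omega(L)-2}$. ∎

In the three proofs below we apply Lemma 6 with $\ell_X=\ell$, and $X$ runs through the resulting sequence $X_k$. The condition $\|D_X(g_X)\|\to0$ follows each time from Lemma 7(ii).

#### i. Proof of Theorem 2(b)

Take $s=(\sqrt5-1)/2$, $Y=\log X$ and $g_X=U/(\ell(\log X)^{s^2/2})$. Then $\|g_X\|_2^2\ll1/\ell$.

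By the Hardy–Ramanujan theorem, all but $o(X)$ integers $L\le X$ have $\omega(L)\ge\ell-\ell^{2/3}$. The number of distinct prime factors below $Y^2$ has mean $O(\log\ell)$, so it is less than $\ell/2$ with $o(X)$ exceptions. Thus Lemma 7(iii) applies to all but $o(X)$ lengths $L\le X$, and gives
$$
\rho(L)\gg\ell^{-2}(1+s)^{\ell-\ell^{2/3}}(\log X)^{-s^2/2}=(\log X)^{\kappa-o(1)} .\qquad∎
$$

#### ii. Proof of Theorem 2(c)

Take $s=s_*$, $Y=X^{1/10}$ and $g_X=U/(\ell(\log X)^{(1+s^2)/2})$. Then $\|g_X\|_2\ll1/\ell$. Put $n=\lceil\beta\ell+\sqrt\ell\,\rceil$. Let $\mathcal B_X$ consist of the integers $L=pp'm$ with $p,p'$ prime and
$$
X^{0.45}<p\le X^{0.46}<p'\le X^{0.47},\qquad m\le X^{0.05},\qquad\omega(m)\ge n. \tag{14}
$$
They satisfy the hypotheses of Lemma 7(iii). By (1), $(1+s)^{\beta\ell}=(\log X)^{(1+s^2)/2}$. Hence, uniformly on $\mathcal B_X$,
$$
\rho(L)\gg\ell^{-2}(1+s)^{\sqrt\ell}\to\infty .
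$$

The representation in (14) is unique, and the sums of $1/p$ and of $1/p'$ tend to positive constants. Restrict $m$ to products of $n$ distinct primes not exceeding $X^{0.05/n}$. Choosing these primes one at a time gives
$$
\sum_{L\in\mathcal B_X}\frac1L\gg\frac1{n!}\Big(\sum_{p\le X^{0.05/n}}\frac1p-\sum_{i\le n}\frac1i\Big)^n=\frac{(\ell-O(\log\ell))^n}{n!}.
$$
By Stirling's formula, the right side is $(\log X)^{\beta-\beta\log\beta-o(1)}$. Take $\mathcal B=\bigcup_k\mathcal B_{X_k}$. ∎

### C. Beyond the finite second moment phase

To prove Theorem 3, take $s=1$, $Y=X^{1/10}$ and $g_X=U\log X$. By Lemma 7, $\|g_X\|_1\le X^{-1/10+o(1)}$ and $\|g_X\|_2\ll(\log X)^2$. Hölder's inequality gives $\|g_X\|_p\to0$ for $1\le p<2$. The density from Lemma 6 therefore lies in all these $L^p$. By the Hausdorff–Young inequality, $\sum|d_t|^r<\infty$ for all $r>2$.

Define $\mathcal B_X$ by (14) without the condition on $\omega(m)$. Then $\sum_{L\in\mathcal B_X}1/L\gg\log X$, and $\rho(L)\gg(\log X)/\ell$ on $\mathcal B_X$. Again take $\mathcal B=\bigcup_k\mathcal B_{X_k}$. ∎

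## VI. Concluding Remarks

We compared the largest eigenvalue of a folded Gaussian time series with that of the independent model behind the deformed MPD. For exponential decay, and for power decay with $\gamma>1/2$, their ratio tends to one. For general square summable correlations, the lengths at which the ratio differs from one by a fixed amount have logarithmic density zero, although they can have upper natural density one. The exponents $\kappa$ and $\theta$ are the sharp measures of this failure. By Theorem 3, logarithmic density zero can fail just outside the finite second moment phase of [1].

Two questions remain open. The examples that reach $\kappa$ and $\theta$ have unbounded spectral densities, and we do not know how large the exceptional set can be for a bounded density. We also have not determined the factors $(\log X)^{o(1)}$ between the upper and lower bounds.

## Appendix A. Gaussian matrices and their free models

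We recall three results as stated in [10]. Let $\Gamma=\sum_ag_aB_a$, where the $B_a$ are real symmetric $m\times m$ matrices and the $g_a$ are independent standard normal variables. Its free model is $\Gamma_{\rm free}=\sum_aB_a\otimes s_a$, where $(s_a)$ is a free semicircular family with trace $\tau$. Write $\operatorname{Cov}\Gamma$ for the covariance matrix of the entries.

A rectangular $\Gamma$ is treated through $\left(\begin{smallmatrix}0&\Gamma\\\Gamma^T&0\end{smallmatrix}\right)$. This preserves $\|\Gamma\|$ and $\|\Gamma_{\rm free}\|$ [10, Remark 2.6], and doubles both norms of the covariance.

Lehner's formula [10, Lemma 2.4] states that, for symmetric $\Gamma$,
$$
\|\Gamma_{\rm free}\|=\inf_{Z>0}\lambda_{\max}\big(Z^{-1}+\mathrm E\,\Gamma Z\Gamma\big). \tag{A1}
$$
Pisier's bound [10, Lemma 2.5], valid also for rectangular $\Gamma$, is
$$
\|\Gamma_{\rm free}\|\le\|\mathrm E\,\Gamma\Gamma^T\|^{1/2}+\|\mathrm E\,\Gamma^T\Gamma\|^{1/2}. \tag{A2}
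$$
Finally, [10, Theorem 1.2] gives, for symmetric $\Gamma$ and a universal constant $c_0$,
$$
\mathrm E\|\Gamma\|\le\|\Gamma_{\rm free}\|+c_0\|\operatorname{Cov}\Gamma\|^{1/4}\|\mathrm E\,\Gamma^2\|^{1/4}(\log m)^{3/4}. \tag{A3}
$$

## Appendix B. A norm bound without logarithms

The logarithm in (A3) is too costly for unbounded $f$. We use the interpolation of [10, Section 1.4.2] and estimate its error term differently.

**Lemma 8.** *There is a universal constant $c_1$ such that every centered real Gaussian matrix satisfies*
$$
\mathrm E\|\Gamma\|\le\|\Gamma_{\rm free}\|+c_1\|\operatorname{Cov}\Gamma\|_{\rm HS}^{1/2}.
$$

*Proof.* We may assume that $\Gamma$ is symmetric. Put $h=\|\operatorname{Cov}\Gamma\|_{\rm HS}=\|\sum_aB_a\otimes B_a\|_{\rm HS}$.

For $1\le i\le j\le n$, let $E_{ij}$ be the $n\times n$ matrix with ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. For $\alpha=(a,i,j)$ and $0\le r\le1$, define
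$$
H_\alpha=B_a\otimes E_{ij},\qquad b_\alpha=r\delta_{ij}+\frac{1-r}n,\qquad
\Gamma_r=\sum_\alpha\sqrt{b_\alpha}\,g_\alpha H_\alpha .
$$
Write $b'_\alpha=\delta_{ij}-1/n$ and $U_\xi=\exp(\mathrm i\xi\Gamma_r)$. Gaussian interpolation and Duhamel's formula give
$$
\frac d{dr}\mathrm E\operatorname{Tr}U_\xi=-\frac{\xi^2}2\int_0^1\sum_\alpha b'_\alpha\,\mathrm E\operatorname{Tr}\big(H_\alpha U_{u\xi}H_\alpha U_{(1-u)\xi}\big)\,du. \tag{B1}
$$

The law of $\Gamma_r$ is invariant under conjugation by signed permutation matrices in the second tensor factor. Hence $\mathrm EU_\xi$ has the form $M_\xi\otimes I_n$. Also $\sum_{i\le j}(\delta_{ij}-1/n)\operatorname{Tr}E_{ij}^2=0$. The sum in (B1) therefore vanishes if both exponentials are replaced by their expectations.

To the difference we apply, entry by entry, the Gaussian covariance identity
$$
\mathrm E[F_1F_2]-\mathrm EF_1\,\mathrm EF_2=\int_0^1\sum_{\alpha'}\mathrm E\big[(\partial_{\alpha'}F_1)(g)\,(\partial_{\alpha'}F_2)(tg+\sqrt{1-t^2}\,g')\big]\,dt,
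$$
where $g'$ is an independent copy of $g$. By Duhamel's formula again, the sum in (B1) equals $-u(1-u)\xi^2$ times an average of expressions
$$
\sum_{\alpha,\alpha'}b'_\alpha b_{\alpha'}\operatorname{Tr}(H_\alpha V_1H_{\alpha'}V_2H_\alpha V_3H_{\alpha'}V_4)
=\operatorname{Tr}\big[T'(V_1\otimes V_3)\,T\,(V_2\otimes V_4)\,\Pi\big]. \tag{B2}
$$
Here the $V_k$ are unitary and do not depend on $\alpha,\alpha'$, the operator $\Pi$ exchanges the two tensor factors, and
$$
T=\sum_\alpha b_\alpha H_\alpha\otimes H_\alpha,\qquad T'=\sum_\alpha b'_\alpha H_\alpha\otimes H_\alpha .
$$

The matrices $E_{ij}\otimes E_{ij}$ are orthogonal, with squared HS norm 1 for $i=j$ and 4 for $i<j$. The coefficients $|b_\alpha|$ and $|b'_\alpha|$ are at most 1 for $i=j$ and at most $1/n$ for $i<j$. So $T$ and $T'$ have HS norm at most $h\sqrt{n+2}$. By the Cauchy–Schwarz inequality, (B2) is at most $h^2(n+2)$ in absolute value. Thus (B1) is at most $\xi^4h^2(n+2)/12$ in absolute value.

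At $r=1$, $\Gamma_r$ is a direct sum of $n$ independent copies of $\Gamma$. At $r=0$, its mean spectral distribution converges as $n\to\infty$ to that of $\Gamma_{\rm free}$, by Voiculescu's theorem [10, Eq. (1.6)]. Integrating over $r$, dividing by $n$ and taking the limit gives
$$
\big|\mathrm E\operatorname{Tr}e^{\mathrm i\xi\Gamma}-(\operatorname{Tr}\otimes\tau)e^{\mathrm i\xi\Gamma_{\rm free}}\big|\le\xi^4h^2/12. \tag{B3}
$$

Fix a smooth nondecreasing $\chi$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. For $v>0$, the function $\phi(y)=\chi((y-\|\Gamma_{\rm free}\|)/v)$ vanishes at 0 and on the spectrum of $\Gamma_{\rm free}$. Fourier inversion for $\phi'$ gives
$$
\phi(y)=\frac1{2\pi}\int\widehat{\phi'}(\xi)\,\frac{e^{\mathrm i\xi y}-1}{\mathrm i\xi}\,d\xi,\qquad
|\widehat{\phi'}(\xi)|=|\widehat{\chi'}(v\xi)| .
$$
By (B3), $\mathrm E\operatorname{Tr}\phi(\Gamma)\ll h^2\int|\widehat{\chi'}(v\xi)||\xi|^3d\xi\ll h^2/v^4$, with absolute constants. The same bound holds for $-\Gamma$. Hence
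$$
\mathrm P\big(\|\Gamma\|\ge\|\Gamma_{\rm free}\|+v\big)\ll\min(1,h^2/v^4).
$$
Integration over $v$ proves the lemma. ∎
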